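\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Hypothesis}[Theorem]{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kpw}{\kappa_{\mathrm{pw}}}
\newcommand{\kad}{\kappa_{\mathrm{ad}}}
\newcommand{\Apw}{A_{\mathrm{pw}}}
\newcommand{\Aad}{A_{\mathrm{ad}}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\hcap}{hcap}
\DeclareMathOperator{\dist}{dist}
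\DeclareMathOperator{\erf}{erf}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The cost of adaptedness in the optimal control of the stochastic FitzHugh--Nagumo model with nonlinear diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rescaling method turns the FitzHugh--Nagumo equation with linear multiplicative noise into a random PDE, which can be optimized path by path. We compare the pathwise optimum with the adapted one when a bounded, cost-free control has to hold the state at a smooth profile. The nonlinear diffusion is smooth and uniformly parabolic, and without noise the profile can be held strictly within the control bounds. For a quadratic running cost and noise of size $\eps\to0$, we find the exact asymptotics of both values. They are of order $\eps^4$, and their ratio converges to a number strictly between $3$ and $7/2$. A look-ahead much longer than $\eps^2$ gives the whole pathwise gain, and one much shorter gives none of it. The main step is an exact formula for the long-run mean square distance of Brownian motion from the functions with slope in a given interval. It is twice the half-plane capacity of two half-loops of trisectrices of Maclaurin.
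\end{abstract}

\section{Introduction}\label{SEC:Intro}

We study the controlled equation
\begin{equation}\label{EQN:State}
\begin{cases}
\partial_t v-\Delta\gamma(v)+G(v)+f(\xi)v=u+\eps\, v\,\partial_tW & \text{in }(0,T)\times\OO,\\
v(0,\xi)=\bar v(\xi) & \text{in }\OO,\\
v=0 & \text{on }(0,T)\times\partial\OO .
\end{cases}
\end{equation}
Here $\OO\subset\RR^d$ is a bounded smooth domain, $v$ is the membrane potential, $\gamma$ is increasing, $G(v)=v(v-a_0)(v-1)$ is the ionic current and $W$ is a Wiener process. The applied current $u$ satisfies $|u|\le M$. Its task is to keep the potential at $\bar v$, that is, to minimize
\begin{equation}\label{EQN:P}\tag{P}
J_\eps(u)=\EE\Big[\int_0^T\!\!\int_\OO|v-\bar v|^2\,d\xi\, dt+\vartheta\int_\OO|v(T)-\bar v|^2\,d\xi\Big],\qquad \vartheta\ge0 .
\end{equation}
For $\eps=\vartheta=1$ this is the problem of Cordoni and Di Persio \cite{CDP}, with the initial state and both targets equal to $\bar v$, and with no control cost, as in their bang--bang principle.

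The distinctive feature of \cite{CDP} is its use of the rescaling $v=e^{\eps W}y$ of Barbu and R\"ockner \cite{BR} to write the optimality conditions. They involve a backward random PDE, in place of the backward stochastic equations of \cite{BCDP,CFVZ}. However, the solution of this PDE at time $t$ depends in general on the noise after $t$. It is the adjoint state of the \emph{pathwise} problem, in which $u$ is chosen for each $\omega$ separately, whereas \eqref{EQN:P} is posed over \emph{adapted} controls. How far apart are the two problems? In particular, do they agree to leading order when the noise is small?

They do not, and the discrepancy can be computed. Let $\bar u$ be the control that holds $\bar v$ in the absence of noise, and let $\sigma^2(\xi)$ be the variance of $\bar v(\xi)W(1,\xi)$. Assume that $\max|\bar u|<M$, together with the other conditions of Hypothesis \ref{HYP} below. We prove in Theorem \ref{THM:Main} that for $\vartheta=0$ the adapted and pathwise values are asymptotic, as $\eps\to0$, to
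\[
\eps^4\,T\int_\OO\sigma^4\,\kappa(M-\bar u,M+\bar u)\,d\xi ,
\]
where $\kappa$ is, respectively,
\begin{equation}\label{EQN:Kappa}
\kad(a,b)=\frac1{4a^2}+\frac1{4b^2}\qquad\text{and}\qquad \kpw(a,b)=2\hcap(\Lambda_a\cup\Lambda_b^*).
\end{equation}
In this formula $\hcap$ is the half-plane capacity,
\begin{equation}\label{EQN:Lobe}
\Lambda_a=\{x+iy:\ x>0,\ y>0,\ 6ax(x^2+y^2)\le 3x^2-y^2\}
\end{equation}
is the upper half of the loop of a trisectrix of Maclaurin, and $\Lambda_b^*$ is the mirror image of $\Lambda_b$ in the imaginary axis. We also prove that
\[
3<\frac{\kad(a,b)}{\kpw(a,b)}<\frac72\qquad\text{for all }a,b>0 .
\]
Thus, in this regime, the pathwise problem underestimates the attainable cost by a factor of more than three, whatever the diffusion, the domain and the noise covariance. The whole gain comes from a very short anticipation, the critical length being of order $\eps^2$. If $\vartheta>0$, the pathwise asymptotics is unchanged and the adapted expression remains a lower bound.

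Pathwise stochastic control is studied in \cite{DB,BM,DFG}, where it is related to adapted control through Lagrange multipliers and duality. Sharp comparisons between the two are known for some scalar problems in which a Brownian path is tracked with least kinetic energy. With a quadratic penalty on the error the problem is linear, and adaptedness costs a factor two; see Kabluchko and Lifshits \cite[Remark 3.5]{KL}. If the error is confined to $[-1,1]$, the pathwise optimum is the taut string. Its energy per unit time is $\pi^2/24$ by Lifshits and Podchishchailov \cite{LP}, while the best Markov pursuit, found by Lifshits and Setterqvist \cite{LS}, needs $\pi^2/4$. One-sided constraints are treated in \cite{LN}.

In \eqref{EQN:P} the constraint is on the speed, and neither linearity nor the taut string is available. The adapted scalar problem is the bounded velocity follower of Bene\v s, Shepp and Witsenhausen \cite{BSW}, and its ergodic solution is known; see also \cite{ACK}. The pathwise scalar problem with only one bound on the slope is isotonic regression of a Brownian motion with drift. This is equivalent to the Burgers equation with Brownian initial velocity \cite{Sin,Ber,Val}. With two bounds the adjoint state changes sign, and we know of no earlier determination of the constant. Theorem \ref{THM:Scalar} provides it and is the core of the paper.

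The proof starts from McKean's law for the first return of integrated Brownian motion \cite{McK}, in the form used by Burkhardt \cite{Bur} for a constant force. We show that a certain Laplace transform is real on two branches of hyperbolas, and so is a conformal map. This step is in the spirit of the kernel method \cite{FIM,FR}. The reduction of an asymptotic tracking problem to ergodic control of Brownian motion is familiar for adapted, finite-dimensional problems \cite{CRT}. Here it is carried out for a quasilinear equation and for anticipating controls.

Section \ref{SEC:Not} fixes notation and assumptions. Section \ref{SEC:State} solves the state equation for controls that need not be adapted. Section \ref{SEC:Scalar} computes $\kpw$, and Section \ref{SEC:OC} treats problem \eqref{EQN:P}.

\subsection{Main notations}\label{SEC:Not}

We write $|\cdot|_2$ and $|\cdot|_{-1}$ for the norms of $L^2=L^2(\OO)$ and $H^{-1}=H^{-1}(\OO)$, and $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2$. The constants $C$ may change from line to line. Let $(\beta_n)$ be independent standard Brownian motions on $(\Omega,\mathcal F,\PP)$, with augmented natural filtration $(\mathcal F_t)$.

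\begin{Hypothesis}\label{HYP}
\begin{description}
\item[(i)] $\gamma\in C^2(\RR)$, $\gamma(0)=0$ and $0<c_0\le\gamma'\le C_0$. Moreover $f\in C(\overline\OO)$ and $a_0\in\RR$.
\item[(ii)] $W=\sum_n\mu_ne_n\beta_n$, with $\sum_n|\mu_n|\,\|e_n\|_{C^2(\overline\OO)}<\infty$. We put $\mu=\frac12\sum_n\mu_n^2e_n^2$.
\item[(iii)] $\bar v\in C^2(\overline\OO)$ vanishes on $\partial\OO$. The functions
\[
\bar u=-\Delta\gamma(\bar v)+G(\bar v)+f\bar v,\qquad \sigma=|\bar v|\sqrt{2\mu}
\]
satisfy $\max_{\overline\OO}|\bar u|<M$ and $\sigma\not\equiv0$.
\end{description}
\end{Hypothesis}

By (ii), Fernique's theorem and Jensen's inequality, there is $c>0$ such that
\begin{equation}\label{EQN:N}
N:=\sup_{0\le s<t\le T}\frac{\|W(t)-W(s)\|_{C^2(\overline\OO)}}{(t-s)^{5/12}}\qquad\text{satisfies}\qquad \EE e^{cN^2}<\infty .
\end{equation}
With $w=\eps W$, the rescaled form of \eqref{EQN:State} is
\begin{equation}\label{EQN:RPDE}
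\partial_ty-e^{-w}\Delta\gamma(e^wy)+e^{-w}G(e^wy)+(f+\eps^2\mu)y=e^{-w}u,\qquad y(0)=\bar v .
\end{equation}

\begin{Definition}
A \emph{solution} of \eqref{EQN:RPDE} is a function
\[
y\in L^\infty((0,T)\times\OO)\cap L^2(0,T;H^1_0)\cap W^{1,2}(0,T;H^{-1})
\]
that satisfies the equation in $H^{-1}$ for a.e.\ $t$. The corresponding \emph{state} is $v=e^wy$.

For $\ell\in[0,T]$, the set $\mathcal U_\ell$ of \emph{controls with look-ahead $\ell$} consists of the random fields $u$ with $|u|\le M$ that are progressively measurable for $(\mathcal F_{(t+\ell)\wedge T})_{t\le T}$. We set
\[
V_\eps(\ell)=\inf_{u\in\mathcal U_\ell}J_\eps(u).
\]
Thus $V_\eps(0)$ is the \emph{adapted value} and $V_\eps(T)$ is the \emph{pathwise value}.
\end{Definition}

For adapted $u$, It\^o's product rule shows that $v$ solves \eqref{EQN:State} in the It\^o sense \cite{BR}.

Let $\HH$ be the upper half-plane. Let $\Gamma\subset\HH$ be bounded and relatively closed, with $\HH\setminus\Gamma$ simply connected. We denote by $\varphi_\Gamma$ the function that equals $\Im z$ on $\Gamma$, and is bounded and harmonic in $\HH\setminus\Gamma$ with boundary values $\Im z$. Then
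\[
\hcap\Gamma=\lim_{y\to\infty}y\,\varphi_\Gamma(iy),\qquad \Im g_\Gamma(z)=\Im z-\varphi_\Gamma(z),
\]
where $g_\Gamma:\HH\setminus\Gamma\to\HH$ is the conformal map with $g_\Gamma(z)-z\to0$ at infinity. The capacity is increasing in $\Gamma$, and $\hcap(r\Gamma)=r^2\hcap\Gamma$. See \cite[Section 3.4]{Law}.

\section{Existence for the state equation}\label{SEC:State}

We need bounds that hold path by path. We include the short proof, since the argument in \cite{CDP} uses monotonicity of $G$, which the cubic does not have.

\begin{Theorem}\label{THM:State}
Assume Hypothesis \ref{HYP}. Let $0<\eps\le1$, $w\in C([0,T];C^2(\overline\OO))$ and $|u|\le M$, and put $n_w=\sup_t\|w(t)\|_{C^1}$. Then \eqref{EQN:RPDE} has a unique solution, and
\begin{equation}\label{EQN:Bounds}
\sup_{t\le T}|v(t)|_2^2\le Ce^{Cn_w^2},\qquad\qquad \|v\|_{L^\infty}\le C\quad\text{if }n_w\le1,
\end{equation}
with $C$ independent of $\eps,w,u$. The restriction of $y$ to $[0,t]$ is a Borel function of the restrictions of $w$ and $u$ to $[0,t]$.
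\end{Theorem}

\begin{proof}
Equation \eqref{EQN:RPDE} can be written as
\begin{equation}\label{EQN:Lin}
\partial_ty-\operatorname{div}\big(A(\nabla y+y\nabla w)\big)-A\nabla w\cdot(\nabla y+y\nabla w)+cy=e^{-w}u,
\end{equation}
where $A=\gamma'(v)\in[c_0,C_0]$ and $c=(v-a_0)(v-1)+f+\eps^2\mu\ge-C_1$.

First regard \eqref{EQN:Lin} as a linear equation, with arbitrary bounded measurable coefficients obeying these inequalities. Testing with $y$ gives
\[
\frac12\frac d{dt}|y|_2^2+\int_\OO A\big(|\nabla y|^2-y^2|\nabla w|^2\big)\,d\xi\le C_1|y|_2^2+\langle e^{-w}u,y\rangle .
\]
This yields the first bound in \eqref{EQN:Bounds} and a bound in $L^2(0,T;H^1_0)$. By the weak maximum principle, $|y|$ is dominated by the solution with $c=-C_1$, initial datum $|\bar v|$ and right-hand side $Me^{-w}$. That solution is bounded in terms of $n_w$ and the fixed data \cite[Theorem III.7.1]{LSU}. In particular, the $L^\infty$ bound does not depend on $\sup c$.

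Now evaluate $A$ and $c$ at $e^w\tilde y$, where $\tilde y$ lies in the corresponding ball of $L^\infty$. The map $\tilde y\mapsto y$ preserves this ball. It is continuous and compact in $L^2((0,T)\times\OO)$ by the Aubin--Lions lemma, so Schauder's theorem gives a solution.

The difference $z$ of two solutions satisfies $\partial_tz-e^{-w}\Delta(e^w\bar Az)+\bar cz=0$, with $\bar A\in[c_0,C_0]$ and $\bar c$ bounded. Testing with $(-\Delta)^{-1}z$, we obtain
\[
\tfrac12\tfrac d{dt}|z|_{-1}^2+c_0|z|_2^2\le C|z|_2|z|_{-1},
\]
whence $z=0$. Compactness and uniqueness show that $(w,u)\mapsto y\in C([0,T];H^{-1})$ is continuous when the controls carry the weak-$*$ topology. The same holds on each $[0,t]$, which proves the last assertion.
\end{proof}

\begin{Remark}
The cost of one path is therefore lower semicontinuous in $(w,u)$, and the controls form a compact metric space. By \cite[Proposition 7.33]{BS} a minimizer can be chosen as a Borel function of $w$. Hence $V_\eps(T)$ is the expectation of the minimum computed for each $\omega$.
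\end{Remark}

\section{The pathwise scalar problem}\label{SEC:Scalar}

Fix $a,b>0$ and put $m=\min(a,b)$. Let $B$ be a standard Brownian motion, and let $\LL_{a,b}$ be the class of Lipschitz functions $h$ with $-b\le h'\le a$ a.e. We consider
\[
D_L=\min_{h\in\LL_{a,b}}\int_0^L(h-B)^2\,ds .
\]
The minimizer $h_L$ is a projection onto a closed convex subset of $L^2(0,L)$, so it is unique. It takes its values in the range of $B$ on $[0,L]$, because truncation preserves $\LL_{a,b}$. We write $\zeta_L=h_L(0)$ and $\Lambda=\Lambda_a\cup\Lambda_b^*$.

\begin{Theorem}\label{THM:Scalar}
As $L\to\infty$,
\[
\frac{D_L}L\longrightarrow\kpw(a,b)=2\hcap\Lambda\qquad\text{almost surely and in }L^1 .
\]
Moreover $\zeta_L$ converges almost surely to a random variable $\zeta$, whose law is determined by
\begin{equation}\label{EQN:Law}
\EE e^{k\zeta}=k\big(g_\Lambda(1/k)-g_\Lambda(0)\big)\qquad\text{for small }|k|\text{ with }\Im k<0 .
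\end{equation}
Finally,
\begin{equation}\label{EQN:Ratio}
\tfrac27\,\kad(a,b)<\kpw(a,b)<\tfrac13\,\kad(a,b).
\end{equation}
\end{Theorem}

The proof rests on five lemmas. Call a pair $(h,p)$ an \emph{extremal} if $h\in\LL_{a,b}$ and
\[
p'=h-B,\qquad h'=a\ \text{ a.e. on }\{p>0\},\qquad h'=-b\ \text{ a.e. on }\{p<0\}.
\]
Extremals on $[0,\infty)$ exist for all initial data. Indeed, one solves $h'=(-b)\vee(np)\wedge a$, $p'=h-B$, and lets $n\to\infty$ by the Arzel\`a--Ascoli theorem.

Put $p_L(s)=\int_0^s(h_L-B)$. Adding constants to $h_L$ shows that $p_L(L)=0$. For every $h\in\LL_{a,b}$ we then have
\[
0\le\int_0^L(h_L-B)(h-h_L)\,ds=\int_0^Lp_L\,(h_L'-h')\,ds .
\]
So $(h_L,p_L)$ is an extremal, with $p_L(0)=p_L(L)=0$.

Two extremals with $\tilde p(0)=p(0)$ and $\tilde h(0)>h(0)$ satisfy
\begin{equation}\label{EQN:Comp}
\tilde p(s)-p(s)\ge s\,\big(\tilde h(0)-h(0)\big).
\end{equation}
In fact $\tilde p>p$ for small $s>0$. As long as this persists we have $\tilde h'\ge h'$, so $\tilde h-h$ does not decrease and $\tilde p-p$ keeps growing.

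\begin{Lemma}\label{LEM:Zeta}
The variables $\zeta_L$ converge almost surely and in $L^2$ to a limit $\zeta$, and $\EE D_L/L\to\EE\zeta^2$.
\end{Lemma}

\begin{proof}
Let $Y_s=\sup_{t\ge0}\big(|B(t)-B(s)|-\frac m2|t-s|\big)$, so that $\PP(Y_s>y)\le4e^{-my}$. Suppose that $s\in[s_1,s_2]$, where $(s_1,s_2)$ is a component of $\{p_L>0\}$. The function $x=h_L-B$ satisfies $x(s_1)\ge0\ge x(s_2)$. Hence
\[
a(s_2-s_1)\le B(s_2)-B(s_1)\le2Y_s+\tfrac m2(s_2-s_1),
\]
and $s_2-s_1\le4Y_s/m$. Since $x$ has a zero in $[s_1,s_2]$, it follows that $|x|\le CY_s$ there. The components of $\{p_L<0\}$ are treated in the same way. If $\zeta_L\ne0$, then $0$ is an endpoint of a component. Therefore
\[
|p_L(s)|\le CY_s^2,\qquad|\zeta_L|\le CY_0 .
\]
For $L\ge n$, \eqref{EQN:Comp} gives $n|\zeta_L-\zeta_n|\le|p_L(n)|\le CY_n^2$. By the Borel--Cantelli lemma $Y_n=O(\log n)$ along the integers. So $\zeta_L$ converges almost surely, and in $L^2$ by domination.

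Extending $h_L$ by a constant, and restricting it to a shorter interval, we find
\[
D_{L+t}-D_L\le\int_L^{L+t}(h_L(L)-B)^2ds,\qquad D_L-D_{L-t}\ge\int_{L-t}^L(h_L-B)^2ds .
\]
Thus $L\mapsto D_L$ is locally Lipschitz, with derivative $(h_L(L)-B(L))^2$ a.e. The transformation $h\mapsto B(L)-h(L-\cdot)$ preserves $\LL_{a,b}$ and takes $B$ to a Brownian motion. Hence $B(L)-h_L(L)$ has the law of $\zeta_L$, and $\EE D_L=\int_0^L\EE\zeta_s^2\,ds$.
\end{proof}

To find the law of $\zeta$, we follow an extremal until its adjoint state first changes sign. For $x>0$ let
\begin{equation}\label{EQN:Kolm}
X(s)=x+as-B(s),\qquad p(s)=\int_0^sX\,dr,\qquad\tau=\inf\{s>0:p(s)=0\}.
\end{equation}
When $a=0$, McKean's formula \cite{McK} states that $(\tau,-X(\tau))$ has the density
\[
\frac{\sqrt3\,y}{\pi t^2}\exp\Big(-\frac{2(x^2-xy+y^2)}t\Big)\erf\sqrt{\frac{6xy}t},\qquad t,y>0 .
\]
For $a>0$, Girsanov's theorem multiplies this density by $e^{-a(x+y)-a^2t/2}$. As in \cite{Bur}, we integrate over $t$ by means of
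\[
\erf z=\frac{2z}{\sqrt\pi}\int_0^1e^{-z^2r^2}dr,\qquad
\int_0^\infty t^{-5/2}e^{-2\rho^2/t-a^2t/2}dt=\frac{\sqrt{2\pi}\,(1+2a\rho)}{8\rho^3}e^{-2a\rho}.
\]
The result is $\PP(\tau<\infty,\,-X(\tau)\in dy)=K(x,y)\,dy$, where
\begin{equation}\label{EQN:K}
K(x,y)=\frac3{2\pi}\,x^{1/2}y^{3/2}e^{-a(x+y)}\int_0^1\frac{1+2a\rho}{\rho^3}\,e^{-2a\rho}\,dr,\qquad\rho^2=x^2+(3r^2-1)xy+y^2 .
\end{equation}
Observe that $xK(x,y)=yK(y,x)$.

\begin{Lemma}\label{LEM:Renewal}
The function $Q(x)=\PP(\zeta>x)$ satisfies
\begin{equation}\label{EQN:Renewal}
Q(x)=\int_0^\infty K(x,y)\,Q(-y)\,dy\qquad\text{for a.e. }x>0 .
\end{equation}
The right-hand side extends holomorphically to the sector $|\arg x|<\pi/4$, where it is bounded by $Ce^{-\frac52a\Re x}$.
\end{Lemma}

\begin{proof}
The pair $(x+as,p(s))$ in \eqref{EQN:Kolm} is an extremal up to time $\tau$. If $\tau<\infty$, continue it as an extremal on $[0,\infty)$ in any way. Compare it with $(h_L,p_L)$ by \eqref{EQN:Comp}. We see that $p(L)<0$ if $x<\zeta_L$, and $p(L)>0$ if $x>\zeta_L$. Therefore
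\[
x<\zeta\quad\Longrightarrow\quad p(L)<0\text{ for all large }L\quad\Longrightarrow\quad x\le\zeta .
\]
The middle statement forces $\tau<\infty$. On $\{\tau<\infty\}$, let $\zeta'$ be the variable $\zeta$ built from $B(\tau+\cdot)-B(\tau)$. The same implications hold with $(X(\tau),\zeta')$ in place of $(x,\zeta)$. Hence
\[
\{x<\zeta\}\subset\{\tau<\infty,\ X(\tau)\le\zeta'\},\qquad\{\tau<\infty,\ X(\tau)<\zeta'\}\subset\{x\le\zeta\}.
\]
By the strong Markov property, $\zeta'$ is a copy of $\zeta$ independent of $X(\tau)$, which has a density. So \eqref{EQN:Renewal} holds whenever $x$ is not an atom of $\zeta$.

Now let $|\arg x|\le\pi/4$, $y\ge0$ and $(x,y)\ne(0,0)$. Put $c=(3r^2-1)/2\in[-\frac12,1]$, so that
\[
\rho^2=(x+cy)^2+(1-c^2)y^2 .
\]
We claim that $\rho^2\notin(-\infty,0]$. This is clear for real $x$. If $x$ is not real and $\rho^2$ is, then $\Re x=-cy$. In that case $c<0$ and $|\Im x|\le y/2$, and so $\rho^2\ge y^2/2>0$.

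By compactness and homogeneity, the principal root thus satisfies $\Re\rho\ge c_1(|x|+y)$ for some $c_1>0$. Adding a positive number to $z$ does not decrease $\Re\sqrt z$, so we also have $\Re\rho\ge\Re x-y/2$. Taking $\frac14$ of the first inequality and $\frac34$ of the second, we obtain
\[
|K(x,y)|\le C\,e^{-\frac52a\Re x}\,\frac{|x|^{1/2}y^{3/2}}{(|x|+y)^3}.
\]
The integral of the last fraction over $y>0$ is finite and independent of $x$.
\end{proof}

Replacing $B$ by $-B$ exchanges $a$ and $b$ and changes $\zeta$ into $-\zeta$. So Lemma \ref{LEM:Renewal} has a counterpart for $\PP(\zeta<-x)$. For $k\ne0$ with $-\frac52b<\Re k<\frac52a$ we may therefore define
\begin{equation}\label{EQN:Psi}
\psi(k)=\frac{\EE e^{k\zeta}}k=\frac1k+\int_0^\infty e^{kx}\,\PP(\zeta>x)\,dx-\int_0^\infty e^{-kx}\,\PP(\zeta<-x)\,dx .
\end{equation}
Write $k=k_1+ik_2$, and introduce the branch of hyperbola
\[
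H_a=\{k:\ k_1\ge2a,\ k_2^2=3k_1(k_1-2a)\}.
\]
Let $\Sigma$ be the domain lying between $H_a$ and $-H_b$.

\begin{Lemma}\label{LEM:Cont}
The function $\psi$ extends holomorphically to a neighbourhood of $\overline\Sigma\setminus\{0\}$. Both $\psi$ and $\psi'$ tend to $0$ as $k\to\infty$ in $\overline\Sigma$.
\end{Lemma}

\begin{proof}
By Lemma \ref{LEM:Renewal}, the path of the first integral in \eqref{EQN:Psi} can be rotated to any ray $\arg x=\theta$ with $|\theta|<\pi/4$. The rotated integral converges when $\Re((k-\frac52a)e^{i\theta})<0$, and is bounded by $C/|\Re((k-\frac52a)e^{i\theta})|$. This continues the first integral to $\{|\arg(k-\frac52a)|>\pi/4\}$. It also shows that the continuation is $O(1/|k|)$ for large $k$ in the sectors $|\arg k\mp\pi/2|\le\pi/5$.

A point of $\overline\Sigma$ with $k_1>2a$ satisfies $k_2^2\ge3(k_1-2a)^2$. So $\overline\Sigma$ lies in the domain of the continuation. The second integral is treated symmetrically. At infinity, $\overline\Sigma$ lies in the sectors $|\arg k\mp\pi/2|\le\pi/6+o(1)$, and Cauchy's estimate gives the assertion on $\psi'$.
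\end{proof}

\begin{Lemma}\label{LEM:Real}
The function $\psi$ is real on $H_a$ and on $-H_b$.
\end{Lemma}

\begin{proof}
By symmetry it is enough to consider $H_a$. The polynomial $P(k)=k^3/6-ak^2/2$ satisfies
\begin{equation}\label{EQN:Poly}
\Re P(k)=P(k_1)-\tfrac12(k_1-a)k_2^2,\qquad\Im P(k)=\tfrac16k_2\big(3k_1(k_1-2a)-k_2^2\big).
\end{equation}
For $\lambda>0$ and $c>a$ define the Airy-type integral
\[
F_\lambda(x)=\int_{\Re k=c}e^{\lambda P(k)-kx}\,dk,\qquad x\in\RR .
\]
By \eqref{EQN:Poly} it converges and does not depend on $c$. Hence $|F_\lambda(x)|\le C_{\lambda,c}\,e^{-cx}$ for every $c>a$.

The function $U(x,p)=e^{-p/\lambda}F_\lambda(x)$ satisfies
\[
\tfrac12U_{xx}+aU_x+xU_p=\frac{e^{-p/\lambda}}\lambda\int_{\Re k=c}\frac d{dk}\,e^{\lambda P(k)-kx}\,dk=0 .
\]
So $U(X(s),p(s))$ is a local martingale for the process \eqref{EQN:Kolm}. Up to time $\tau$ it is bounded by $Ce^{-\frac32aX(s)}$. Since $e^{-2aX(s)}$ is a martingale, the stopped process is bounded in $L^{4/3}$. On $\{\tau=\infty\}$ it tends to $0$. Optional stopping gives
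\begin{equation}\label{EQN:Airy}
F_\lambda(x)=\int_0^\infty K(x,y)F_\lambda(-y)\,dy,\qquad x>0 .
\end{equation}

We now use, in this order, \eqref{EQN:Renewal}, the symmetry of $xK(x,y)$ and \eqref{EQN:Airy}:
\[
\int_0^\infty xQ(x)F_\lambda(-x)\,dx=\int_0^\infty yQ(-y)\int_0^\infty K(y,x)F_\lambda(-x)\,dx\,dy=\int_0^\infty yQ(-y)F_\lambda(y)\,dy .
\]
The integrals converge absolutely, as one sees by taking $c=2a$. Thus $\int_\RR xQ(x)F_\lambda(-x)\,dx=0$. For $0<\Re k<\frac52a$ we have $\psi(k)=\int_\RR e^{kx}Q(x)\,dx$. By Fubini's theorem,
\begin{equation}\label{EQN:Orth}
\int_{\Re k=2a}e^{\lambda P(k)}\psi'(k)\,dk=0\qquad\text{for all }\lambda>0 .
\end{equation}

Between the line $\Re k=2a$ and $H_a$ we have $P(k_1)\le k_1k_2^2/18$ and $k_1-a\ge k_1/2$. So $\Re P(k)\le-ak_2^2/3$ there. By Lemma \ref{LEM:Cont}, the contour in \eqref{EQN:Orth} can be moved to $H_a$.

On $H_a$ the polynomial $P$ is real, and $P'$ vanishes only at the vertex $2a$. Hence $r=-P(k)\in[2a^3/3,\infty)$ parametrizes the upper half of $H_a$. Since $\psi(\bar k)=\overline{\psi(k)}$, identity \eqref{EQN:Orth} becomes
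\[
\int_{2a^3/3}^\infty e^{-\lambda r}\,d\big(\Im\psi(k(r))\big)=0\qquad\text{for all }\lambda>0 .
\]
By uniqueness of the Laplace transform, $\Im\psi$ is constant on the upper half of $H_a$. It vanishes at the vertex, and the claim follows.
\end{proof}

The inversion $z=1/k$ maps $\Sigma\cap\{\Im k<0\}$ onto $\HH\setminus\Lambda$. Indeed, it turns the inequality $k_2^2\le3k_1(k_1-2a)$ into the one in \eqref{EQN:Lobe}. It remains to estimate the capacity of $\Lambda$.

\begin{Lemma}\label{LEM:Cap}
Put $c_a=\hcap\Lambda_a$ and $c_b=\hcap\Lambda_b^*$. Then $c_a=1/(24a^2)$, $c_b=1/(24b^2)$ and
\[
\tfrac67(c_a+c_b)<\hcap\Lambda<c_a+c_b .
\]
\end{Lemma}

\begin{proof}
Consider the function
\[
g(z)=z\Big(1-\frac1{3az}\Big)^{-1/2}=z+\frac1{6a}+\int_0^{1/(3a)}\frac{\mm_a(dt)}{z-t},\qquad \mm_a(dt)=\frac{t^{3/2}\,dt}{\pi\sqrt{1/(3a)-t}} .
\]
The second expression follows from the jump of $g$ across $[0,1/(3a)]$. We have $g(1/k)^2=-a/(2P(k))>0$ for $k\in H_a$. Also, $g$ is real for $z\le0$ and for $z\ge1/(2a)$. So $g$ is real on the boundary of $\HH\setminus\Lambda_a$, and
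\begin{equation}\label{EQN:Phia}
\varphi_{\Lambda_a}(z)=\Im(z-g(z))=\int\frac{\Im z}{|z-t|^2}\,\mm_a(dt),\qquad z\in\HH\setminus\Lambda_a .
\end{equation}
Two beta integrals give $c_a=\int \mm_a(dt)=1/(24a^2)$ and $\int t^{-1}\mm_a(dt)=1/(6a)$. The formulas for $\Lambda_b^*$ follow by reflection.

Let $\Gamma$ be one of $\Lambda_a$, $\Lambda_b^*$, $\Lambda$. The function $\varphi_\Gamma$ is bounded and superharmonic in $\HH$, and vanishes on $\RR\cup\{\infty\}$. By the Riesz decomposition it is the potential of a positive measure on $\Gamma$, for the Green function
\[
\mathcal G(z,z')=\frac1{2\pi}\log\frac{|z-\bar z'|}{|z-z'|}.
\]
Call these measures $\nu_a$, $\nu_b$ and $\nu$, respectively. Since $y\,\mathcal G(iy,z)\sim\Im z/\pi$ as $y\to\infty$, the capacity of $\Gamma$ is the integral of $\Im z/\pi$ against its measure.

The mutual energy $\mathcal E(\nu,\nu')=\pi^{-1}\iint\mathcal G\,d\nu\,d\nu'$ is a positive definite form \cite[Chapter 1.XIII]{Doob}. Because $\varphi_\Gamma=\Im z$ on $\Gamma$,
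\[
\mathcal E(\nu_a,\nu_a)=\mathcal E(\nu,\nu_a)=c_a,\qquad\mathcal E(\nu_b,\nu_b)=\mathcal E(\nu,\nu_b)=c_b,\qquad\mathcal E(\nu,\nu)=\hcap\Lambda .
\]
On $\Lambda$ we have $\varphi_{\Lambda_a}+\varphi_{\Lambda_b^*}>\Im z$. Integration against $\nu/\pi$ gives $c_a+c_b>\hcap\Lambda$.

For the lower bound put $I=\mathcal E(\nu_a,\nu_b)$. The Cauchy--Schwarz inequality for $\nu$ and $\nu_a+\nu_b$ reads
\begin{equation}\label{EQN:CS}
(c_a+c_b)^2\le(c_a+c_b+2I)\hcap\Lambda .
\end{equation}
Let $s>0$. We compute the normal derivative of $\varphi_{\Lambda_a}$ at $-s$ from the Green potential and from \eqref{EQN:Phia}, and get
\[
\frac1\pi\int\frac{\Im z}{|z+s|^2}\,\nu_a(dz)=\int\frac{\mm_a(dt)}{(t+s)^2}.
\]
Integrate against $\mm_b(ds)$. By the analogue of \eqref{EQN:Phia} for $\Lambda_b^*$, the left-hand side becomes $I$. Therefore
\[
I=\iint\frac{\mm_a(dt)\,\mm_b(ds)}{(t+s)^2}<\iint\frac{\mm_a(dt)\,\mm_b(ds)}{4ts}=\frac1{144\,ab}\le\frac{c_a+c_b}{12}.
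\]
Inserting this in \eqref{EQN:CS} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Scalar}]
By Lemmas \ref{LEM:Cont} and \ref{LEM:Real}, the function $\Psi(z)=\psi(1/z)$ is holomorphic in $\HH\setminus\Lambda$ and continuous up to the boundary. It is real on the boundary, and $\Psi(0)=0$. At infinity,
\[
\Psi(z)=z+\EE\zeta+\frac{\EE\zeta^2}{2z}+O(|z|^{-2}).
\]
Thus $\Im(z-\Psi(z))$ is bounded and harmonic, with boundary values $\Im z$, so it equals $\varphi_\Lambda$. It follows that $\Psi=g_\Lambda-g_\Lambda(0)$, which is \eqref{EQN:Law}, and that $\EE\zeta^2=2\hcap\Lambda$.

By Lemma \ref{LEM:Zeta}, $\EE D_L/L\to2\hcap\Lambda$. The minimum is superadditive over adjacent intervals and depends only on the increments of $B$. Kingman's theorem and the monotonicity of $D_L$ then give convergence almost surely and in $L^1$. Finally $\kad=6(c_a+c_b)$, so \eqref{EQN:Ratio} is Lemma \ref{LEM:Cap}.
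\end{proof}

\begin{Remark}
The function $\kpw$ is nonincreasing in each variable and homogeneous of degree $-2$, hence continuous. Since $c_a\le\hcap\Lambda\le c_a+c_b$, we have $\kpw(a,b)\to1/(12a^2)$ as $b\to\infty$. So the constant $\frac13$ in \eqref{EQN:Ratio} is optimal. We do not claim this for $\frac27$. For symmetric bounds, $\frac17<\kpw(1,1)<\frac16$, while $\kad(1,1)=\frac12$.
\end{Remark}

\section{The optimal control problem}\label{SEC:OC}

We return to problem \eqref{EQN:P}. With the functions \eqref{EQN:Kappa}, set
\[
\Apw=T\int_\OO\sigma^4\,\kpw(M-\bar u,M+\bar u)\,d\xi,\qquad \Aad=T\int_\OO\sigma^4\,\kad(M-\bar u,M+\bar u)\,d\xi .
\]

\begin{Theorem}\label{THM:Main}
Assume Hypothesis \ref{HYP}. Let $T>0$, $\vartheta\ge0$ and $\ell_\eps\in[0,T]$, and let $\eps\to0$.
\begin{description}
\item[(i)] If $\ell_\eps/\eps^2\to\infty$, then $\eps^{-4}V_\eps(\ell_\eps)\to\Apw$.
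\item[(ii)] If $\ell_\eps/\eps^2\to0$, then $\liminf\eps^{-4}V_\eps(\ell_\eps)\ge\Aad$. If moreover $\vartheta=0$, then $\eps^{-4}V_\eps(\ell_\eps)\to\Aad$.
\item[(iii)] $3<\Aad/\Apw<7/2$.
\end{description}
In particular, $V_\eps(0)>3V_\eps(T)>0$ for all small $\eps$, and then no pathwise optimal control is adapted.
\end{Theorem}

We need two more facts about the scalar problem. The first is the verification argument for the ergodic bounded velocity follower (compare \cite{BSW,ACK}), with a lower bound in probability.

\begin{Lemma}\label{LEM:Ad}
Let $B$ be a Brownian motion for a given filtration.
\begin{description}
\item[(i)] For each $\eta>0$, uniformly over adapted $h\in\LL_{a,b}$,
\[
\PP\Big(\frac1L\int_0^L(h-B)^2ds\le\kad(a,b)-\eta\Big)\to0\qquad\text{as }L\to\infty .
\]
\item[(ii)] There is an adapted $h\in\LL_{a,b}$ with $h(0)=0$ such that, for all $L$,
\[
\max_{[0,L]}|h|\le C+\max_{[0,L]}|B|,\qquad\EE\int_0^L(h-B)^2ds\le\kad(a,b)L+C .
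\]
\end{description}
\end{Lemma}

\begin{proof}
Let $x_*=\frac1{2a}-\frac1{2b}$ and
\[
q(x)=\begin{cases}\frac1b\big[(x+\frac1{2b})^2-\frac1{4a^2}\big],&x\ge x_*,\\[3pt]
-\frac1a\big[(x-\frac1{2a})^2-\frac1{4b^2}\big],&x\le x_* .\end{cases}
\]
Then $q$ is $C^1$, has the sign of $x-x_*$, and solves $\frac12q'+\min(aq,-bq)+x^2=\kad$.

(i) Take $\chi\in C_c^\infty(\RR;[0,1])$ equal to $1$ on $[-1,1]$, and put $q_R(x)=q(x)\chi(x/R)$. The term $q(x)\chi'(x/R)/R$ is $O(x^2/R)$ and vanishes for $|x|\le R$. So, given $\eta'>0$, for large $R$ we have
\[
\tfrac12q_R'+\min(aq_R,-bq_R)+(1+\eta')x^2\ge\kad\qquad\text{on }\RR .
\]
Apply It\^o's formula to $X=h-B$ and a primitive of $q_R$, which is bounded. This gives
\[
(1+\eta')\int_0^LX^2ds\ge\kad L-C-\int_0^Lq_R(X)\,dB .
\]
The stochastic integral is $O(\sqrt L)$ in $L^2$, and (i) follows.

(ii) The equation $dX=(a1_{X<x_*}-b1_{X\ge x_*})\,ds-dB$, $X(0)=0$, has a strong solution, since its drift is bounded and measurable \cite{Zvo}. Put $h=X+B$. This function always moves towards $B+x_*$, which gives the first bound. It\^o's formula for a nonnegative primitive of $q$ gives the second.
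\end{proof}

The second fact is that the pathwise value can be approached with a long but finite look-ahead, and with both ends under control.

\begin{Lemma}\label{LEM:Look}
There are $L_0$ and $C$, depending only on $a,b$, with the following property. For $L\ge L_0$, an integer $n\ge1$ and $S=nL$, there is a random $h\in\LL_{a,b}$ on $[0,S]$ such that $h(0)=0$, $\max|h|\le\max_{[0,S]}|B|$, the value $h(s)$ depends only on $B$ up to time $(s+L)\wedge S$, and
\[
\EE\int_0^S(h-B)^2ds\le n(\EE D_L+C),\qquad\EE\big(h(S)-B(S)\big)^2\le Ce^{-m^2L/2}.
\]
\end{Lemma}

\begin{proof}
Let $s_i=iL$, and suppose that $h(s_i)$ has been defined. On $[s_i,s_{i+1}]$, let $g$ be the best $L^2$ approximation of $B$ from $\LL_{a,b}$. Define $h(s)$ by projecting $g(s)$ first onto $I^-(s)$ and then onto $I^+(s)$, where
\begin{align*}
I^-(s)&=[B(s_{i+1})-a(s_{i+1}-s),\ B(s_{i+1})+b(s_{i+1}-s)],\\
I^+(s)&=[h(s_i)-b(s-s_i),\ h(s_i)+a(s-s_i)].
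\end{align*}
The class $\LL_{a,b}$ is stable under maxima and minima, so $h\in\LL_{a,b}$. The intervals contain $B(s_{i+1})$ and $h(s_i)$ respectively, so the bound on $\max|h|$ follows by induction. The measurability claim is clear.

Put $X_i=|h(s_i)-B(s_i)|$. Then $X_0=0$ and
\[
X_{i+1}\le\big(X_i+|B(s_{i+1})-B(s_i)|-mL\big)^+ .
\]
We iterate this inequality and use $\EE e^{m(|B(L)|-mL)}\le2e^{-m^2L/2}$. For large $L$ we obtain
\[
\EE(X_i^2+X_i^3)\le C\sum_{j\ge1}\big(2e^{-m^2L/2}\big)^j\le Ce^{-m^2L/2}.
\]

The projection of a number $g$ onto an interval $I$ lies within distance $\max(|g-B|,\dist(B,I))$ of $B$. Hence, on the block,
\[
(h-B)^2\le(g-B)^2+\dist(B,I^-)^2+\dist(B,I^+)^2 .
\]
Here $\dist(B(s),I^+(s))\le(X_i+|B(s)-B(s_i)|-m(s-s_i))^+$. The expected integral of its square is at most $C(1+\EE X_i^3)$. The term with $I^-$ is estimated in the same way, backwards in time. Summing over the blocks proves the lemma.
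\end{proof}

We now pass to the equation. Let $\Omega_\eps=\{N\le\eps^{-1/12}\}$. By \eqref{EQN:N},
\begin{equation}\label{EQN:Bad}
\PP(\Omega_\eps^c)\le C\exp(-c\,\eps^{-1/6}).
\end{equation}
On $\Omega_\eps$ we have $\|\eps W\|_{C^2}=O(\eps^{11/12})$, and by Theorem \ref{THM:State} all states are bounded by one constant when $\eps$ is small. In estimates on $\Omega_\eps$, the symbols $O$ and $o$ denote deterministic bounds, uniform in $t$, $\xi$ and the control.

For a field $R$ with $R(0)=0$, extended by zero to negative times, define the backward average
\[
R^\flat(t)=\eps^{-2}\int_{t-\eps^2}^tR(s)\,ds .
\]
If $|R(t)-R(s)|\le C\eps^{5/4}|t-s|^{5/12}$, then
\begin{equation}\label{EQN:Flat}
|R-R^\flat|+\eps^2|\partial_tR^\flat|\le C\eps^{5/4+5/6}=o(\eps^2).
\end{equation}
On $\Omega_\eps$ this applies to
\[
Z=(e^{-\eps W}-1+\eps W)\,\bar v,
\]
whose H\"older constant is $O(\eps^{11/6})$.

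Finally, fix a nonnegative $\chi_0\in C_c^\infty(\RR^d)$ whose integer translates sum to $1$, supported in the ball of radius $r_0$ about $0$. For $\delta>0$ and $j\in\mathbb Z^d$, put $\xi_j=\delta j$ and $\chi_j(\xi)=\chi_0(\xi/\delta-j)$. Then $\int\chi_j=\delta^d$. Let $\mathcal J_\delta$ be the set of $j$ such that the closed ball of radius $r_0\delta$ about $\xi_j$ lies in $\OO$.

\begin{Lemma}[Lower bound]\label{LEM:Low}
We always have $\liminf\eps^{-4}V_\eps(\ell_\eps)\ge\Apw$. If $\ell_\eps=o(\eps^2)$, then $\liminf\eps^{-4}V_\eps(\ell_\eps)\ge\Aad$.
\end{Lemma}

\begin{proof}
Write $\kappa=\kpw$ in the first case and $\kappa=\kad$ in the second. It is enough to consider controls $u=u_\eps\in\mathcal U_{\ell_\eps}$ with $J_\eps(u)=O(\eps^4)$ along a sequence $\eps\to0$. Then the event
\[
E_\eps=\Omega_\eps\cap\Big\{\int_0^T|v-\bar v|_2^2\,dt\le\eps^3\Big\}
\]
has probability tending to $1$.

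Fix a probability density $\chi\in C_c^\infty(\OO)$. The process $B_\chi=-\langle\bar vW,\chi\rangle$ is a Brownian motion with variance parameter $\sigma_\chi^2=\sum_n\mu_n^2\langle\bar ve_n,\chi\rangle^2$. Put $\bar u_\chi=\langle\bar u,\chi\rangle$. We claim that
\begin{equation}\label{EQN:Local}
\liminf\eps^{-4}\,\EE\int_0^T\langle|v-\bar v|,\chi\rangle^2dt\ge T\sigma_\chi^4\,\kappa(M-\bar u_\chi,M+\bar u_\chi).
\end{equation}
We may assume that $\sigma_\chi>0$.

Let $H=\langle y-\bar v-Z^\flat,\chi\rangle$, so that $H(0)=0$. By \eqref{EQN:Flat}, on $\Omega_\eps$,
\begin{equation}\label{EQN:H}
H-\eps B_\chi=\langle e^{-\eps W}(v-\bar v),\chi\rangle+o(\eps^2).
\end{equation}
By \eqref{EQN:RPDE} and the definition of $\bar u$,
\[
\partial_ty=e^{-\eps W}\big[\Delta(\gamma(v)-\gamma(\bar v))-(G(v)-G(\bar v))-f(v-\bar v)+u-\bar u\big]-\eps^2\mu y .
\]
Test with $\chi$ and move the Laplacian onto $e^{-\eps W}\chi$. On $\Omega_\eps$ we find
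\[
H'=\langle u-\bar u,\chi\rangle+r,\qquad|r|\le C_\chi|v-\bar v|_2+o(1).
\]

Fix $\eta>0$, and put $a=M-\bar u_\chi+\eta$ and $b=M+\bar u_\chi+\eta$. On all of $\Omega$ define
\[
h(t)=\int_0^t(-b)\vee H'(s)\wedge a\;ds .
\]
Then $h\in\LL_{a,b}$. On $\Omega_\eps$, for small $\eps$,
\[
|h'-H'|\le(|r|-\eta)^+\le C_{\chi,\eta}\,|v-\bar v|_2^2 .
\]
So $\sup|h-H|=O(\eps^3)$ on $E_\eps$. In the second case we replace $h(t)$ by $h((t-\ell_\eps)^+)$. The new function is adapted, belongs to $\LL_{a,b}$, and differs from the old one by $o(\eps^2)$. In both cases \eqref{EQN:H} gives, on $E_\eps$,
\begin{equation}\label{EQN:hH}
\|h-\eps B_\chi\|_{L^2(0,T)}\le(1+o(1))\,\big\|\langle|v-\bar v|,\chi\rangle\big\|_{L^2(0,T)}+o(\eps^2).
\end{equation}

Put $\theta=(\eps\sigma_\chi)^2$. Then $\tilde B(s)=\theta^{-1}\eps B_\chi(\theta s)$ is a standard Brownian motion, and $\tilde h(s)=\theta^{-1}h(\theta s)$ belongs to $\LL_{a,b}$. With $S=T/\theta$,
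\begin{equation}\label{EQN:Scale}
\int_0^T(h-\eps B_\chi)^2dt=T(\eps\sigma_\chi)^4\,\frac1S\int_0^S(\tilde h-\tilde B)^2ds .
\end{equation}
The last average exceeds $\kappa(a,b)-\eta$ with probability tending to $1$. This follows from Theorem \ref{THM:Scalar} in the first case and from Lemma \ref{LEM:Ad}(i) in the second. We combine this with \eqref{EQN:hH}, take expectations and let $\eta\to0$. This proves \eqref{EQN:Local}.

For fixed $\delta$, Jensen's inequality gives
\[
|v-\bar v|_2^2\ge\delta^d\sum_{j\in\mathcal J_\delta}\langle|v-\bar v|,\delta^{-d}\chi_j\rangle^2 .
\]
Apply \eqref{EQN:Local} to each $\chi=\delta^{-d}\chi_j$. As $\delta\to0$, we have $\sigma_\chi-\sigma(\xi_j)\to0$ and $\bar u_\chi-\bar u(\xi_j)\to0$ uniformly in $j$. The resulting sums therefore converge to $\Apw$ or $\Aad$, respectively.
\end{proof}

For the upper bound we prescribe a trajectory and read the control off the equation. The trajectory has to be close to $\bar v$ in $C^2$, so that the diffusion uses a negligible part of the available control.

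\begin{Lemma}[Upper bound]\label{LEM:Up}
If $\ell_\eps/\eps^2\to\infty$, then $\limsup\eps^{-4}V_\eps(\ell_\eps)\le\Apw$. If $\vartheta=0$, then $\limsup\eps^{-4}V_\eps(0)\le\Aad$.
\end{Lemma}

\begin{proof}
Again write $\kappa=\kpw$ or $\kappa=\kad$, according to the case. Let $\delta=\eps^{1/3}$, and fix $\eta>0$ with $2\eta<M-\max|\bar u|$. All sums below run over $j\in\mathcal J_\delta$. Let $a_j$ and $b_j$ be the largest multiples of $\eta$ not exceeding $M-\bar u(\xi_j)-\eta$ and $M+\bar u(\xi_j)-\eta$. They are positive and range over a finite set independent of $\eps$. The process $B_j=-\bar v(\xi_j)W(\cdot,\xi_j)$ is a Brownian motion with variance parameter $\sigma_j^2=\sigma(\xi_j)^2$.

If $\sigma_j=0$, put $h_j=0$. Otherwise rescale as in \eqref{EQN:Scale}, with $\theta=(\eps\sigma_j)^2$. In the first case use Lemma \ref{LEM:Look} with $n=\lceil T/\ell_\eps\rceil$. The block length then lies between $\ell_\eps/(2\theta)$ and $\ell_\eps/\theta$, so it tends to infinity uniformly in $j$. In the second case use Lemma \ref{LEM:Ad}(ii). We obtain $h_j\in\LL_{a_j,b_j}$ with $h_j(0)=0$ and with look-ahead $\ell_\eps$ or $0$, respectively. Uniformly in $j$, we have $|h_j|\le C\eps^{11/12}$ on $\Omega_\eps$, and
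\begin{equation}\label{EQN:hj}
\EE\Big[\int_0^T(h_j-\eps B_j)^2dt+\vartheta\big(h_j(T)-\eps B_j(T)\big)^2\Big]\le\eps^4\big(T\sigma_j^4\,\kappa(a_j,b_j)+o(1)\big).
\end{equation}

The part of the noise that the $B_j$ do not represent is
\[
R=(e^{-\eps W}-1)\bar v-\eps\sum_j\chi_jB_j=Z+\eps\Big(\sum_j\chi_j\,\bar v(\xi_j)W(\cdot,\xi_j)-\bar vW\Big).
\]
The function $\bar v\,(W(t)-W(s))$, extended by zero outside $\OO$, is Lipschitz on $\RR^d$ with constant $CN|t-s|^{5/12}$. In particular it is $O(\delta N|t-s|^{5/12})$ on the supports of the omitted $\chi_j$. Hence, on $\Omega_\eps$,
\[
|R(t)-R(s)|\le C\big(\eps^{11/6}+\eps^{11/12}\delta\big)|t-s|^{5/12}\le C\eps^{5/4}|t-s|^{5/12},
\]
and \eqref{EQN:Flat} applies to $R$. Now define
\begin{gather*}
\hat y=\bar v+\sum_j\chi_jh_j+R^\flat,\qquad\hat v=e^{\eps W}\hat y,\\
\hat u=e^{\eps W}(\partial_t\hat y+\eps^2\mu\hat y)-\Delta\gamma(\hat v)+G(\hat v)+f\hat v .
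\end{gather*}
The function $\hat y$ vanishes on $\partial\OO$, satisfies $\hat y(0)=\bar v$, and solves \eqref{EQN:RPDE} with right-hand side $e^{-\eps W}\hat u$.

On $\Omega_\eps$ we have $\|\hat v-\bar v\|_{C^2}\le C\delta^{-2}\eps^{11/12}=C\eps^{1/4}$. Since $\gamma\in C^2$, this and \eqref{EQN:Flat} give
\[
\hat u=\bar u+\sum_j\chi_jh_j'+o(1)\qquad\text{on }\Omega_\eps .
\]
By the choice of $a_j,b_j$ and the uniform continuity of $\bar u$, it follows that $|\hat u|\le M$ on $\Omega_\eps$ for small $\eps$.

We take $u=(-M)\vee\hat u\wedge M$. This control belongs to $\mathcal U_{\ell_\eps}$ in the first case and to $\mathcal U_0$ in the second. On $\Omega_\eps$ it equals $\hat u$, so its state is $\hat v$ by uniqueness. There
\[
e^{-\eps W}(v-\bar v)=\sum_j\chi_j(h_j-\eps B_j)+R^\flat-R=\sum_j\chi_j(h_j-\eps B_j)+o(\eps^2).
\]
By Jensen's inequality,
\[
\Big|\sum_j\chi_j(h_j-\eps B_j)\Big|_2^2\le\delta^d\sum_j(h_j-\eps B_j)^2 .
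\]
The contribution of $\Omega_\eps^c$ to the cost is $o(\eps^4)$, by \eqref{EQN:Bounds}, \eqref{EQN:N}, \eqref{EQN:Bad} and the Cauchy--Schwarz inequality. Summing \eqref{EQN:hj} and using the monotonicity of $\kappa$, we arrive at
\[
\limsup\eps^{-4}J_\eps(u)\le T\int_\OO\sigma^4\,\kappa(M-\bar u-2\eta,\,M+\bar u-2\eta)\,d\xi .
\]
It remains to let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Main}]
Parts (i) and (ii) follow from Lemmas \ref{LEM:Low} and \ref{LEM:Up}, since $V_\eps(\ell_\eps)\le V_\eps(0)$. Part (iii) follows by integrating \eqref{EQN:Ratio} against $\sigma^4\not\equiv0$. For the last assertion, take $\ell_\eps=T$ in (i) and $\ell_\eps=0$ in (ii).
\end{proof}

\begin{Remark}
The functions $\gamma$, $G$ and $f$ enter the limits only through $\bar u$, and the noise enters only through its pointwise variance. Suppose, for instance, that $\bar v$ is a stationary state of the uncontrolled deterministic equation. Then $\bar u=0$, and for $\vartheta=0$ the ratio $V_\eps(0)/V_\eps(T)$ tends to the absolute constant $1/(4\hcap(\Lambda_1\cup\Lambda_1^*))$.
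\end{Remark}

\end{document}
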